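# Generalized convexity, C¹ Riemannian convexity and holonomy along the critical set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is generalized convex if its Hessian with respect to some smooth linear connection is positive semidefinite. We determine when such a function is convex for a Riemannian metric of class $C^1$, both for germs and for functions with compact sublevel sets on a connected manifold. This happens if and only if the function is convex for a continuous symmetric connection whose holonomy along the boundary of the critical set is bounded. No nondegeneracy, analyticity or finite type is assumed.

For every smooth germ with an isolated critical point, we obtain an explicit invariant which decides whether a convexifying $C^1$ metric exists. Two examples in $\mathbb R^3$ show that the holonomy obstruction occurs, and that even at isolated minima no modulus of continuity can be guaranteed for the derivatives of the metric.

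**M.S.C. 2020:** 53B05, 53C29, 52A41, 90C26.

**Key words:** generalized convexity; Riemannian convexity; degenerate minimum points; holonomy.

## 1 Introduction

A nonconvex minimization problem may become convex when the Euclidean metric is replaced by a Riemannian one. The search for such metrics goes back to Udrişte [13] and Rapcsák [10]. The question of deciding whether one exists is raised by Vishnoi [14, §5.4] and by Wang and Ye [15, Problem 1.1].

C. L. Pripoae and G. T. Pripoae relaxed the problem by allowing an arbitrary linear connection. This *generalized convexity* is easier to handle, since the Hessian is affine in the connection and local solutions can be glued. They proved that functions whose critical points are nondegenerate minima are generalized convex [8]. In [9] they examined Vasiliev's seven families of degenerate minima and asked for an invariant which recognizes the convexifiable ones. Wang and Ye [15] gave further criteria for connections and settled several classes of polynomials. On the Riemannian side, Boumal, Criscitiello and Rebjock [2, Theorem 1.10] convexified smooth, globally Polyak–Łojasiewicz functions on complete contractible manifolds. The minima of those functions are transversally nondegenerate.

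These results leave open how much is gained by passing from metrics to connections. We answer this for metrics of class $C^1$, the natural class in which the Riemannian Hessian is continuous (Corollary 4.5):

*Let $f$ be a generalized convex function with compact sublevel sets on a connected manifold. Then $f$ is convex for a $C^1$ Riemannian metric if and only if it is convex for a continuous symmetric connection with bounded holonomy along the boundary of its critical set. The metric can then be chosen complete, and smooth off the critical set.*

The same equivalence holds for germs. Classically, a symmetric connection is Riemannian when its holonomy along *all* loops preserves an inner product [11]. Here only loops of critical points matter. In particular, every generalized convex germ with an isolated critical point is convex for a $C^1$ metric. For arbitrary smooth germs with an isolated critical point, Corollary 4.6 gives the invariant requested in [9], in the setting of continuous connections and $C^1$ metrics. Theorem 5.1 shows that the holonomy condition cannot be omitted and that the regularity $C^1$ cannot be improved.

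The difficulty is that the direction of the gradient can vary arbitrarily fast near a degenerate minimum, and no normal form is available. After the preliminaries of §2, we solve in §3 the linearized problem, with a bound depending only on the dimension. The metrics are constructed in §4 and the examples in §5.

## 2 Convexity for continuous connections

Let $M$ be a smooth $n$-dimensional manifold, $f$ a smooth function on $M$, and $Z=\{df=0\}$. We denote by $\partial Z$ the topological boundary of $Z$ in $M$. All connections are symmetric, which is no restriction for convexity [9, Remarks 2.1]. A connection $\nabla$ is *continuous* if its coefficients $\Gamma^k_{ij}$ are. The Hessian $H_f^\nabla=\nabla df$ has components $f_{ij}-\Gamma_{ij}^kf_k$.

We say that $f$ is *convex for* $\nabla$ if $H_f^\nabla\ge0$, and *generalized convex* if this holds for some smooth $\nabla$. For the Levi-Civita connection of a metric $g$ we write $H_f^g$. If $g$ is only locally Lipschitz, but smooth off $Z$, convexity means $H_f^g\ge0$ on $M\setminus Z$.

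Using an auxiliary metric $g_*$, define for $p\in Z$
$$\kappa_f^\nabla(p)=\inf\{K\ge0:\ H_f^\nabla\ge-K|df|\,g_*\ \text{near }p\}\in[0,\infty].$$
This number depends on $\nabla$ only through the values $\Gamma^k_{ij}(p)$. Its vanishing is independent of $g_*$. Its finiteness is independent of both $g_*$ and $\nabla$, and we express it by writing $\kappa_f(p)<\infty$.

A continuous connection defines parallel transport along Lipschitz curves. It has *bounded holonomy along* a set $S$ if, for each $p\in S$, the transports along Lipschitz loops in $S$ based at $p$ form a bounded subgroup of $GL(T_pM)$. Equivalently, they preserve an inner product on $T_pM$.

**Remarks 2.1.** (i) For a $C^1$ metric, shortest curves solve the geodesic equation, and their initial directions at each point are dense. Hence $H^g_f\ge0$ is equivalent to convexity along geodesics.

Our Lipschitz definition also implies convexity along every constant-speed, locally shortest curve $\gamma$. Indeed, $(f\circ\gamma)'$ is continuous and is locally nondecreasing wherever it is nonzero, so it is nondecreasing.

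(ii) Convexity for a continuous connection implies $\kappa_f<\infty$. Consider Vasiliev's family III, $f=x^4+x^2y^2+ay^{4+r}$, $r\geq 1$. At $(t,2t)$ we have
$$D^2f=t^2\begin{pmatrix}20&8\\8&2\end{pmatrix}+O(t^3),\qquad |df|=O(t^3).$$
The matrix is indefinite, so $\kappa_f(0)=\infty$. This family must therefore be removed from the positive cases of [9, Lemma 3.2 and Theorem 3.3].

In a chart, we write $Df$ for the Euclidean gradient and $\nu=Df/|Df|$ off $Z$. The next inequality is of the type studied in [5].

**Lemma 2.2.** *Suppose $D^2f\ge-K|Df|\,I$ on $B(0,2r)$, where $4Kr\le1$. For $a,b\in B(0,r)$,*
$$f(a)\ge f(b)+\langle Df(b),a-b\rangle-2K|Df(b)|\,|a-b|^2.$$
*In particular, all critical points in $B(0,r)$ minimize $f$ on this ball, and*
$$f(a)\le f(b),\ b\notin Z\quad\Longrightarrow\quad\langle\nu(b),a-b\rangle\le2K|a-b|^2.\tag{2.1}$$

*Proof.* Put $\ell=|a-b|$ and let $\tau>0$. Schauder's theorem, applied to curves within $r/2$ of the segment, gives a solution of
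$$\ddot\gamma=4K\ell^2\frac{Df(\gamma)}{|Df(\gamma)|+\tau},\qquad\gamma(0)=b,\quad\gamma(1)=a.$$
It satisfies $|\dot\gamma-(a-b)|\le2K\ell^2\le\ell$. Hence $|\dot\gamma|\le2\ell$ and $(f\circ\gamma)''\ge-4K\ell^2\tau$. Apply Taylor's formula at $0$ and let $\tau\to0$. □

We call $Z$ *tame* if each of its points is the origin of a smooth chart in which the intersection of $Z$ with a small closed ball about $0$ is convex. Discrete sets and smooth submanifolds are tame. For related results on sets of positive reach, see [6].

**Lemma 2.3.** *The critical set of a generalized convex function is tame.*

*Proof.* Work in a convex normal neighborhood of $p\in Z$ for the given smooth connection, with normal coordinates at $p$. There $Z$ is the set of minimizers, so it contains the geodesic joining any two of its points. In particular, it is star-shaped about $0$. Let $L$ be its linear span; we may assume $L\ne0$. Choose a basis $a_i\in Z$ of $L$, and put $e=-\sum a_i$.

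Call $\xi\in L$ a normal at $q\in Z$ if $\langle\xi,a-q\rangle\le o(|a-q|)$ as $a\to q$ in $Z$. The geodesic from $q$ to $a\in Z$ has initial velocity $a-q+O(|a-q|^2)$. Thus, near $0$, unit normals satisfy
$$\langle\xi,a-q\rangle\le K|a-q|^2.$$
Taking $a=ta_i$, we see that any limit $\xi$ of unit normals as $q\to0$ has $\langle\xi,a_i\rangle\le0$. For such a limit, $\langle\xi,e\rangle=\sum|\langle\xi,a_i\rangle|$. Hence all unit normals near $0$ satisfy $\langle\xi,e\rangle\ge c$, for some $c>0$.

The local diffeomorphism $\Psi(x)=x+(4K/c)|x|^2e$ preserves $L$ and is $2$-Lipschitz near $0$. If $a',q'\in Z'=\Psi^{-1}(Z)$ are near $0$ and $\xi$ is a unit normal at $\Psi(q')$, then
$$\langle\xi,D\Psi(q')(a'-q')\rangle\le K|\Psi(a')-\Psi(q')|^2-4K|a'-q'|^2\le0.$$
So every normal $\xi'$ to $Z'$ at $q'$ satisfies $\langle\xi',a'-q'\rangle\le0$.

Now let $x$ lie on a segment whose endpoints are in $Z'$ and near $0$, and let $q'\in Z'$ be nearest to $x$. Apply the last inequality to $\xi'=x-q'$ and to both endpoints. It gives $|x-q'|^2\le0$, so $x\in Z'$. □

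## 3 The linearized convexity inequality

If the Euclidean metric is perturbed by a symmetric tensor $h$, the first variation of the Hessian of $f$ is $\frac12|Df|\,Q_\nu h$, where
$$Q_\nu h(v)=(\partial_\nu h)(v,v)-2(\partial_vh)(v,\nu).$$
Only the coefficients of $h$ are differentiated here. We seek a Lipschitz $h$ with $Q_\nu h\ge1$. Throughout, a number in an inequality between quadratic forms denotes that multiple of the squared norm.

We argue by induction, treating some variables as parameters. Fix $n$, and write $x=(s,y)\in\mathbb R^{n-m}\times\mathbb R^m$. An *$\varepsilon$-ordered field of rank $m$* consists of a compact set $E\subset\mathbb R^n$ and continuous maps $f:E\to\mathbb R$, $\nu:E\to S^{m-1}$ such that
$$f(a)\le f(b)\quad\Longrightarrow\quad\langle\nu(b),y_a-y_b\rangle\le\varepsilon|a-b|.\tag{3.1}$$
This is a version for sets of the cone conditions used to bound the length of descent curves [7], [3]. An induction on dimension for such curves appears in [12]. Step 2 below borrows the idea of a stopping-scale Lipschitz graph from [4].

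A *potential* is a pair $\Phi=(u,h)$ of maps on $\mathbb R^n$, where $u$ is real valued and $h$ takes values in the symmetric bilinear forms on $\mathbb R^m$. We use operator norms, put $|\Phi|=\max(|u|,|h|)$, and define a quadratic form on $\mathbb R\times\mathbb R^m$ by
$$Q_\nu\Phi(t,v)=t^2\partial_\nu u+Q_\nu h(v).$$
It is linear in $\nu$ and involves only $y$-derivatives. For unit $\nu$ and a scalar function $\chi$,
$$|Q_\nu\Phi|\le3|D_y\Phi|,\qquad|Q_\nu(\chi\Phi)-\chi Q_\nu\Phi|\le3|D_y\chi|\,|\Phi|.\tag{3.2}$$

Consider the following assertion.

**P($m$).** *There are constants $0<\varepsilon_m\le1\le C_m$, depending only on $n$ and $m$, such that every $\varepsilon_m$-ordered field of rank $m$ has a smooth potential with $|D\Phi|\le C_m$ on $\mathbb R^n$ and $Q_\nu\Phi\ge1$ on $E$.*

**Lemma 3.1.** *Assume P($l$), let $l\le m$, and write $y=(y',y'')\in\mathbb R^{m-l}\times\mathbb R^l$. Put $\eta_l=\varepsilon_l/(400C_l)$. Every $\eta_l$-ordered field of rank $m$ with $|\nu'|\le\eta_l$ has a smooth potential satisfying*
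$$|D\Phi|\le C_l,\qquad|D_{y'}\Phi|\le\tfrac1{100},\qquad Q_\nu\Phi\ge\tfrac9{10}\ \text{ on }E.$$

*Proof.* If $l=0$, then $E$ is empty. Otherwise put $\lambda=1/(100C_l)$, $P(s,y',y'')=(\lambda s,\lambda y',y'')$ and $\hat\nu=\nu''/|\nu''|$. For $f(a)\le f(b)$,
$$\langle\hat\nu(b),y''_a-y''_b\rangle\le4\eta_l|a-b|\le\varepsilon_l|Pa-Pb|.$$
Apply P($l$) on $P(E)$ and compose the coefficients of the resulting potential with $P$. We obtain $(u,h)$ with derivative at most $C_l$ and $y'$-derivative at most $1/100$.

Set $\Phi=(u,\,u|dy'|^2+h)$. Then
$$Q_{(0,\hat\nu)}\Phi(t,v)=(t^2+|v'|^2)\partial_{\hat\nu}u+Q_{\hat\nu}h(v'')-2(\partial_{v'}h)(v'',\hat\nu),$$
so $Q_{(0,\hat\nu)}\Phi\ge99/100$ on $E$. Since $|\nu-(0,\hat\nu)|\le2\eta_l$, replacing $(0,\hat\nu)$ by $\nu$ costs at most $6\eta_lC_l\le3/200$. □

**Proposition 3.2.** *P($m$) holds for $0\le m\le n$.*

*Proof.* P($0$) is vacuous. Assume P($m-1$) and put
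$$C=C_{m-1},\qquad\eta=\eta_{m-1},\qquad\delta=\eta/(24C),\qquad A=2/\delta.$$
Consider an $\varepsilon$-ordered field of rank $m$, where $\varepsilon\le\delta/2$ will be fixed in Step 3. Call a subset of $E$ *one-sided* if $\langle\nu,e\rangle\ge-\delta$ on it for some unit vector $e\in\mathbb R^m$.

*Step 1. Every compact one-sided set has a smooth potential with $|D\Phi|\le A$, and with $Q_\nu\Phi\ge1$ on that set.*

Rotate so that $e$ is the first coordinate vector. Let $\Phi_0=(y_1,h_0)$, where $h_0(v,v)=-v_1\langle y,v\rangle$. Direct calculation gives $|D\Phi_0|\le1$ and
$$Q_\nu\Phi_0(t,v)=\nu_1(t^2+|v|^2).$$
On the subset $\{\nu_1\le\eta\}$ we have $|\nu_1|\le\eta$, so Lemma 3.1 supplies a potential $\Phi_1$ for it. The sum $\Phi_0+\frac{\eta}{6C}\Phi_1$ has $Q_\nu\ge\delta$ on this subset. On the rest of the set it has $Q_\nu\ge\eta/2\ge\delta$, by (3.2). Divide by $\delta$.

From now on we may assume that $E$ itself is not one-sided.

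*Step 2. Construction of a central graph.* Define
$$\rho(s)=\inf\{r>0:\ E\cap\bar B((s,y),r)\text{ is not one-sided for some }y\}.$$
This function is finite and $1$-Lipschitz. It has a positive lower bound, because $\nu$ is uniformly continuous. We claim that there are a smooth map $\phi:\mathbb R^{n-m}\to\mathbb R^m$ and a constant $B=B(n,\delta)\ge1$ such that
$$|D\phi|\le B,\qquad\langle\nu,y-\phi(s)\rangle\ge-\varepsilon\big(|y-\phi(s)|+B\rho(s)\big)\ \text{ on }E.\tag{3.3}$$

For each $s$, choose $c(s)$ so that $E_s=E\cap\bar B((s,c(s)),2\rho(s))$ is not one-sided. Suppose $a\in E$ and $f(a)\le\min_{E_s}f$, and put $d=|y_a-c(s)|$. If $d>0$, the failure of one-sidedness in the direction $c(s)-y_a$ gives $b\in E_s$ with
$$\delta d<\langle\nu(b),y_a-c(s)\rangle\le\varepsilon\big(|s_a-s|+d+2\rho(s)\big)+2\rho(s).$$
Consequently
$$|y_a-c(s)|\le|s_a-s|+8\rho(s)/\delta.\tag{3.4}$$

Let $a(s)$ minimize $f$ on $\{x\in E:|s_x-s|\le2\rho(s)\}$, and put $\psi(s)=y_{a(s)}$. By (3.4), $|\psi(s)-c(s)|\le10\rho(s)/\delta$. Given $s$ and $\tilde s$, we may suppose $f(a(s))\le f(a(\tilde s))$ and apply (3.4) to $a(s)$ and $E_{\tilde s}$. This yields
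$$|\psi(s)-\psi(\tilde s)|\le|s-\tilde s|+18\big(\rho(s)+\rho(\tilde s)\big)/\delta.\tag{3.5}$$

Take a Whitney partition of unity $\xi_i$ on $\mathbb R^{n-m}$, with supports in balls $B(s_i,\rho(s_i)/2)$ and $\sum|D\xi_i|\le c_n/\rho$. Put $\phi=\sum\xi_i\psi(s_i)$. When $m=n$, this is just the single value of $\psi$.

On the support of $\xi_i$, the numbers $\rho(s)$ and $\rho(s_i)$ differ by a factor of at most $2$, and (3.5) gives $|\psi(s_i)-\psi(s)|\le55\rho(s)/\delta$. This bounds $D\phi=\sum D\xi_i\,(\psi(s_i)-\psi(s))$.

If $b=(s,y)\in E$ and $\xi_i(s)\ne0$, then $f(a(s_i))\le f(b)$. The same estimate gives $|a(s_i)-b|\le|y-\phi(s)|+B\rho(s)$, for a suitable $B$. Averaging the inequalities (3.1) for the pairs $a(s_i),b$ proves (3.3).

*Step 3. A potential which is almost nonnegative.* Fix, in this order,
$$T=e^{48A},\qquad\theta=\frac{\delta}{8B},\qquad\sigma=\frac{\delta}{8T^2},\qquad\varepsilon=\Big(\frac{\sigma}{192AB}\Big)^2.$$
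Put
$$z=y-\phi(s),\qquad w=\sqrt{|z|^2+\varepsilon\rho(s)^2},\qquad\Phi_0=\Big(w,-\frac{z\otimes z}{w}\Big).$$
The potential $\Phi_0$ is a smooth function of $(z,\sqrt\varepsilon\rho)\neq 0$, homogeneous of degree one. Its Lipschitz constant is therefore bounded in terms of $B$. With $\mu=\langle\nu,z\rangle/w$, differentiation gives
$$Q_\nu\Phi_0(t,v)=\mu\Big(t^2+2|v|^2-\frac{\langle z,v\rangle^2}{w^2}\Big).$$
By (3.3), $\mu\ge-2B\sqrt\varepsilon$ on $E$. Setting $E'=\{x\in E:\mu\le\sigma\}$, we obtain
$$Q_\nu\Phi_0\ge-\frac{\sigma}{48A}\ \text{ on }E',\qquad Q_\nu\Phi_0\ge\sigma\ \text{ on }E\setminus E'.\tag{3.6}$$

*Step 4. For every region $R=\{r\le w\le T^2r,\ |s-s_0|\le\theta r\}$, the set $E'\cap R$ is one-sided.*

The diameter of $R$ is at most $3T^2r$. Assume that $E'\cap R$ is nonempty, and let $a$ minimize $f$ on it.

If $|z_a|<w(a)/2$, then $\rho(s_a)\ge r/(2\sqrt\varepsilon)>3T^2r$. The assertion follows from the definition of $\rho$.

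Otherwise $|z_a|\ge r/2$, and every $b\in E'\cap R$ satisfies
$$\begin{aligned}\langle\nu(b),z_a\rangle&=\langle\nu(b),y_a-y_b\rangle+\langle\nu(b),z_b\rangle+\langle\nu(b),\phi(s_b)-\phi(s_a)\rangle\\&\le(3\varepsilon+\sigma)T^2r+2B\theta r\le\delta r/2\le\delta|z_a|.\end{aligned}$$
So we can take $e=-z_a/|z_a|$.

*Step 5. Gluing.* Step 1 gives a potential $\Psi_R$ for each set $E'\cap R$. Subtract a constant so that it vanishes at $(s_0,\phi(s_0))$. Then $|\Psi_R|\le2Aw$ on $R$.

Choose a smooth $\alpha\ge0$, supported in $[-1,1]$, with $|\alpha'|\le2$ and with integer translates summing to $1$. Choose a periodic partition of unity $\beta_i$ on $\mathbb R^{n-m}$, subordinate to unit balls. The functions
$$\chi_R=\alpha(\log_Tw-j-1)\,\beta_i\big(s/(\theta T^j)\big),\qquad j\in\mathbb Z,$$
form a locally finite partition of unity, supported in regions $R$ with $r=T^j$. They satisfy
$$\sum|D_y\chi_R|\le\frac4{w\log T},\qquad\sum|D\chi_R|\le\frac{C'(n,\delta)}{w}\quad\text{a.e.}$$
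Thus $\Phi_1=\sum\chi_R\Psi_R$ has Lipschitz constant bounded in terms of $n$ and $\delta$, and $|D_y\Phi_1|\le2A$. By (3.2),
$$Q_\nu\Phi_1\ge1-\frac{24A}{\log T}=\frac12\ \text{ on }E',\qquad Q_\nu\Phi_1\ge-6A\ \text{ on }E.$$
Together with (3.6), this shows that $\Phi=\Phi_0+\frac{\sigma}{12A}\Phi_1$ satisfies $Q_\nu\Phi\ge\sigma/(48A)$ on $E$.

Finally, $D_y\Phi$ is continuous and $E$ is compact. A sufficiently fine mollification keeps half of this lower bound and does not increase the Lipschitz constant. Multiplying by $96A/\sigma$ proves P($m$), with $\varepsilon_m=\varepsilon$. □

## 4 Necessary and sufficient conditions for C¹ Riemannian convexity

In the next three lemmas, $Z$ is tame and $\kappa_f<\infty$ on $Z$. To obtain $C^1$ metrics, we need solutions of the linearized inequality which vanish on $Z$.

**Lemma 4.1.** *Take a chart centered at $p\in Z$ in which $Z_0=Z\cap\bar B(0,r)$ is convex. Near $0$ there is a Lipschitz symmetric tensor $h$ with $h=0$ on $Z$ and $Q_\nu h\ge1$ almost everywhere off $Z$.*

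*Proof.* We may assume that Lemma 2.2 applies on a ball containing $Z_0$. Let $L$ be the span of $Z_0$, and write $v=v'+v''\in L\oplus L^\perp$. Choose a basis $a_i\in Z_0$ of $L$, so small that $e=-\sum a_i$ has $|e|\le1/2$. If $L=0$, put $e=0$.

By (2.1), every limit $\xi$ of $\nu(x)$ as $x\to0$ satisfies $\langle\xi,a_i\rangle\le0$. As in Lemma 2.3, there is $0<c\le1$ with
$$\langle\nu,e\rangle\ge2c|\nu'|-o(1)\qquad(x\to0).\tag{4.1}$$

We first treat the points where $\nu'$ is not small. Let $d$ be the distance to $Z_0$. The map $X\mapsto x=X-d(X)e$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, fixes $Z_0$, and is a $C^{1,1}_{\rm loc}$ diffeomorphism off $Z_0$. Define $u(x)=d(X)$, so that $u=d(x+ue)$. With $\zeta=Dd(X)$, $u_v=\partial_vu$ and $\tilde v=v+u_ve$, we have almost everywhere off $Z_0$
$$Du=\frac{\zeta}{1-\langle\zeta,e\rangle},\qquad u_v=\langle\zeta,\tilde v\rangle,\qquad D^2u(v,v)=\frac{D^2d(\tilde v,\tilde v)}{1-\langle\zeta,e\rangle}.$$

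Since $0\le d\,D^2d\le I$, the form $q(v)=u_v^2+2uD^2u(v,v)$ is bounded and $q(v)\ge u_v^2$. Moreover, $d^2(X)=d^2(X')+|X''|^2$, and the first summand is convex. Hence
$$q(v)\ge\tfrac12D^2(d^2)(\tilde v,\tilde v)\ge|v''|^2.$$
The point $x+u(e-\zeta)$ lies in $Z_0$. So (2.1) gives $\langle\nu,\zeta\rangle\ge\langle\nu,e\rangle-o(1)$, and (4.1) gives $u_\nu\ge c|\nu'|-o(1)$.

Put $\beta=c^2/4$ and $h_1=u\,(\beta|dx'|^2-du\otimes du)$, extended by zero on $Z_0$. This tensor is Lipschitz. Using $q\ge\frac12(u_v^2+|v''|^2)$ and $2\beta|u_v||v'|\le\frac c2u_v^2+\frac{c\beta}2|v'|^2$, we get
$$Q_\nu h_1(v)=u_\nu\big(q(v)+\beta|v'|^2\big)-2\beta u_v\langle\nu',v'\rangle\ge\Big(\frac{c\beta}2|\nu'|-o(1)\Big)|v|^2.\tag{4.2}$$

Now let $l=\dim L^\perp$. By (2.1), on a fixed small closed ball the compact sets
$$E_j=\{|Df|\ge1/j,\ |\nu'|\le\eta_l\}$$
are $\eta_l$-ordered fields of rank $n$. Proposition 3.2 and Lemma 3.1 give tensors $h^{(j)}$ for them. The differences $h^{(j)}(x)-h^{(j)}(x')$ vanish on $L$ and are uniformly Lipschitz. On $E_j$ they satisfy $Q_\nu\ge\frac9{10}-\frac3{100}>\frac12$.

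A subsequence of these differences converges uniformly, with weak-* convergence of derivatives. Its limit $h_2$ is Lipschitz, vanishes on $L$, and satisfies $Q_\nu h_2\ge1/2$ almost everywhere on $\bigcup E_j$. By (4.2), $h=\Lambda h_1+4h_2$ has the required properties, if we first take $\Lambda$ large and then shrink the neighborhood. □

**Lemma 4.2.** *Let $Y\subset Z$ be compact. There is a locally Lipschitz metric $g_1$ on $M$, smooth off $Z$, for which $f$ is convex on a neighborhood $U$ of $Y$. If some $C^1$ metric $g_0$ has Levi-Civita connection $\nabla^0$ with $\kappa_f^{\nabla^0}=0$ on $Z$, then $g_1$ can be chosen of class $C^1$.*

*Proof.* For the first assertion, take any smooth metric $g_0$. Norms refer to $g_0$. Let $d$ be the distance to $Z$, let $\nu_0$ be the unit gradient of $f$, and put
$$\mathcal Qk(v)=(\nabla^0_{\nu_0}k)(v,v)-2(\nabla^0_vk)(v,\nu_0).$$
For $g=g_0+k$, Koszul's formula gives
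$$g(\nabla^g_vv-\nabla^0_vv,w)=(\nabla^0_vk)(v,w)-\tfrac12(\nabla^0_wk)(v,v).$$
Taking $w=\operatorname{grad}_gf$, we obtain for $|k|\le1/2$
$$H_f^g=H_f^{g_0}+|df|\Big(\tfrac12\mathcal Qk+O(|k|\,|\nabla^0k|)\Big).\tag{4.3}$$

At each $p\in Y$, apply Lemma 4.1 after a linear change of coordinates making $g_0(p)$ Euclidean. Then $\mathcal Qh=Q_\nu h+o(1)$ near $p$. Glue finitely many of these tensors by a partition of unity. They vanish on $Z$, so the derivatives of the partition contribute only $O(d)$. After multiplication by a constant, we have on a relatively compact neighborhood $U$ of $Y$
$$|h|\le Cd,\qquad|\nabla^0h|\le C,\qquad\mathcal Qh\ge1\quad\text{a.e. off }Z,$$
with $C\geq 1$.

By compactness, $H_f^{g_0}\ge-\omega_0(d)|df|$ on $U\setminus Z$, for a bounded, positive, nondecreasing function $\omega_0$. Under the additional hypothesis we can take $\omega_0(0+)=0$. Put
$$\beta=\frac1{6C},\qquad\omega(r)=\sup_{t>0}\ \omega_0(t)\min\{1,(r/t)^\beta\}.$$
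Then $\omega$ is bounded and locally Lipschitz on $(0,\infty)$. It satisfies $\omega\ge\omega_0$ and $0\le r\omega'\le\beta\omega$, and $\omega(0+)=0$ whenever $\omega_0(0+)=0$.

The tensor $k=8\omega(d)h$ satisfies $\mathcal Qk\ge4\omega(d)$ and $|k|\le8C\omega(d)d$. After shrinking $U$, (4.3) shows that $g=g_0+k$ is a metric with
$$H_f^g\ge\tfrac12\omega(d)|df|,\qquad|\nabla^0g|\le16C\omega(d)\quad\text{a.e. on }U\setminus Z.\tag{4.4}$$

It remains to smooth $g$ on $U\setminus Z$. Put $g'=\sum\xi_ig^{(i)}$, where $\xi_i$ is a locally finite partition of unity with compact supports in charts of $U\setminus Z$, and the $g^{(i)}$ are mollifications of $g$. The derivative of $g'$ at $x$ is an average of derivatives of $g$ at nearby points, plus $\sum D\xi_i\,(g^{(i)}-g)$. The conditions (4.4) are convex in the first derivatives of $g$, and their coefficients are continuous in $x$ and $g(x)$. Hence, for small enough mollification radii, $g'$ satisfies (4.4) with constants relaxed by a factor $2$, and $|g'-g|\le d^2$.

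Extend $g'$ by $g_0$ on $Z\cap U$. The difference $g'-g_0$ is $O(\omega(d)d+d^2)$, and its derivative off $Z$ is $O(\omega(d))$. So $g'$ is locally Lipschitz, and it is $C^1$ when $\omega(0+)=0$. Shrink $U$ again and patch $g'$ with a smooth metric outside. □

**Lemma 4.3.** *Let $\Omega$ be either (a) a relatively compact open subset of $M$, or (b) all of $M$, where $M$ is connected and $f$ has compact sublevel sets. Then $Y=Z\cap\bar\Omega$ is compact. The metric $g_1$ of Lemma 4.2 can be modified smoothly, without change near $Z\cap\Omega$, so that $f$ is convex on $\Omega$. In case (b), the new metric can be chosen complete.*

*Proof.* Off $Z$, write $g_1=N^2df^2+\bar g$, where $N=1/|df|$ and $\bar g$ is the metric on the level sets. Use coordinates $(t,x^i)$, with $t=f$ and with the $x^i$ constant along gradient lines. The Hessian $H=H_f^{g_1}$ has components
$$H_{tt}=-\partial_t\log N,\qquad H_{ti}=-\partial_i\log N,\qquad H_{ij}=\frac{\partial_t\bar g_{ij}}{2N^2}.$$
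Let $a,b\ge0$ be locally nondecreasing functions of $f$, and put $g=e^{-2b}N^2df^2+e^{2a}\bar g$. The three components become
$$H_{tt}+b',\qquad H_{ti},\qquad e^{2a+2b}(H_{ij}+a'N^{-2}\bar g_{ij}).$$
Since $e^{2a+2b}\ge1$, the function $f$ is convex for $g$ wherever
$$H+b'\,df^2+a'N^{-2}\bar g\ge0.\tag{4.5}$$
This holds automatically on $U\setminus Z$.

(a) We may assume $f>0$ on $\bar\Omega$. By Lemma 2.2, $f$ takes finitely many values $c$ on $Y$. The sets $Y\cap\{f=c\}$ have open neighborhoods $V_c$ with disjoint compact closures in $U$, such that $f\ge c$ on $\bar V_c$ with equality exactly on $Z$. For some $\tau>0$ we have $f>c+2\tau$ on $\bar\Omega\cap\partial V_c$.

Choose smooth nondecreasing functions $\psi_c$, zero near $c$ and equal to the identity on $[c+\tau,\infty)$. Put $F=\psi_c(f)$ on $\Omega\cap V_c$, and $F=f$ on the rest of $\Omega$. Then $F$ is smooth, nonnegative, and zero near $Z\cap\Omega$. The compact set $\bar\Omega\setminus U$ contains no critical points, so $a=b=\Lambda F$ satisfies (4.5) for large $\Lambda$.

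(b) We first show that $Z$ is the set of global minimizers. Consider the downward gradient flow of a smooth metric. Every orbit accumulates at a critical point, of value $c$, say. Construct $V_c$ as above, for a large compact sublevel set. For small $\tau$, the set $V_c\cap\{f<c+\tau\}$ is open and forward invariant, and its only critical value is $c$. Thus the limit of $f$ along an orbit is a locally constant function of the initial point. It is constant by connectedness, which proves the assertion.

Normalize $\min f=0$, and choose $\tau$ with $\{f\le3\tau\}\subset U$. Change $g_1$ conformally on $\{f\ge3\tau\}$ so that $N=1$ on $\{f\ge4\tau\}$. There $H_{tt}=H_{ti}=0$.

Choose nondecreasing $a$ and $b$, zero on $[0,\tau]$, with large derivatives on $[2\tau,5\tau]$. Take $b$ bounded. The level sets are compact, so $a'(t)$ can be taken large enough for $t\ge5\tau$ to give (4.5) everywhere. Finally, $|df|_g$ is bounded and the sublevel sets of $f$ are compact, so $g$ is complete. □

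**Theorem 4.4.** *Let $f$ be a smooth function with tame critical set $Z$, and let $\Omega$ be as in Lemma 4.3.*

(i) *If $\kappa_f<\infty$ on $Z$, then $f$ is convex on $\Omega$ for a locally Lipschitz metric.*

(ii) *If some continuous connection $\nabla$ has $\kappa_f^\nabla=0$ on $Z$ and bounded holonomy along $\partial Z$, then $f$ is convex on $\Omega$ for a $C^1$ metric.*

*In both cases the metric can be chosen smooth off $Z$, and complete in case (b).*

*Proof.* Part (i) follows from Lemmas 4.2 and 4.3. For (ii), it suffices to find a $C^1$ metric $g_0$ with $\nabla g_0=0$ at all points of $S=\partial Z$. By Koszul's formula, its Levi-Civita connection then agrees with $\nabla$ on $S$. Hence $\kappa_f^{\nabla^0}=0$ on $Z$, and the same lemmas apply.

By tameness, $S$ is locally either a convex set or a Lipschitz graph. So nearby points $a,b\in S$ are joined in $S$ by a Lipschitz path $\gamma$ of length at most $C|a-b|$, with $C$ locally uniform.

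On each component of $S$, choose a holonomy-invariant inner product at one point and transport it along paths in $S$. This defines a continuous field $G$ of inner products on $TM|_S$. In a chart, put
$$J_{ij,k}=\Gamma^l_{ki}G_{lj}+\Gamma^l_{kj}G_{il}.$$
The equation of parallel transport gives, locally uniformly,
$$G_{ij}(b)-G_{ij}(a)=\int_\gamma J_{ij,k}\,dx^k=J_{ij,k}(a)(b-a)^k+o(|a-b|).$$
Since $J$ is continuous, this is the hypothesis of Whitney's $C^1$ extension theorem [16]. That theorem provides local $C^1$ symmetric tensors with value $G$ and derivative $J$ on $S$. Gluing them by a partition of unity preserves these values and derivatives. The result is positive definite near $S$, and patching it with any metric away from $S$ gives $g_0$. □

By Lemma 2.3, part (i) applies to every generalized convex function. Part (ii) gives our main result.

**Corollary 4.5.** *Let $f$ be generalized convex or, more generally, smooth with tame critical set. Suppose that $M$ is connected and that $f$ has compact sublevel sets. The following are equivalent:*

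(i) *$f$ is convex for a $C^1$ Riemannian metric;*

(ii) *$f$ is convex for a complete $C^1$ metric which is smooth off $Z$;*

(iii) *$f$ is convex for a continuous connection with bounded holonomy along $\partial Z$.*

*For germs, (i) and (iii) are equivalent without the connectedness and compactness assumptions.*

*Proof.* Parallel transport for a $C^1$ metric preserves that metric, so (i) implies (iii). Theorem 4.4 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is clear. For germs, use case (a) of the theorem. □

**Corollary 4.6.** *Let $p$ be an isolated critical point of an arbitrary smooth function $f$. The following are equivalent:*

(i) *$f$ is convex near $p$ for a $C^1$ metric;*

(ii) *$f$ is convex near $p$ for a continuous connection;*

(iii) *in a chart at $p$, there are constants $\Gamma^k_{ij}=\Gamma^k_{ji}$ such that*
$$\liminf_{x\to p}\frac{\lambda_{\min}\big(f_{ij}(x)-\Gamma^k_{ij}f_k(x)\big)}{|Df(x)|}\ge0.$$

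*If $Z$ is discrete and (iii) holds at each of its points, then the conclusion of Theorem 4.4(ii) holds.*

*Proof.* Clearly (i) implies (ii). Freezing the coefficients of the connection at $p$ gives (iii). Conversely, (iii) says that $\kappa_f^\nabla(p)=0$ for every continuous connection with these coefficients at $p$. Coefficients can be prescribed on a closed discrete set. Such a set is tame and carries no holonomy, so Theorem 4.4 applies. □

**Remark 4.7.** Condition (iii) is stronger than $\kappa_f(p)<\infty$. Take $f=x^4+y^4+z^4+x^2yz^2$, and let $r$ be the distance to $0$. Near $0$ we have $D^2f\ge-Cr^3$ and $|Df|\asymp r^3$, so $\kappa_f(0)<\infty$. On $z=0$, condition (iii) would make the cubic $2x^2y-4\Gamma^1_{33}x^3-4\Gamma^2_{33}y^3$ nonnegative, which is impossible. This germ is convex for a Lipschitz metric, but for no $C^1$ metric.

## 5 The holonomy condition and the regularity are optimal

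**Theorem 5.1.** *Let $\omega$ be a nondecreasing modulus of continuity. There are generalized convex functions $f_0,f_1$ on $\mathbb R^3$ with the following properties.*

(i) *The critical set of $f_0$ is a plane through $0$, and $f_0$ is not convex near $0$ for any $C^1$ metric.*

(ii) *The function $f_1$ has compact sublevel sets, and $0$ is its only critical point. It is not convex near $0$ for any $C^1$ metric whose first derivatives have modulus of continuity $O(\omega)$.*

*Proof.* Use coordinates $(s,y)\in\mathbb R^2\times\mathbb R$, and put $\alpha=s_1ds_2$. Define a smooth connection by $\nabla ds_i=0$ and
$$\nabla dy=-\alpha\otimes dy-dy\otimes\alpha+y\,(\alpha\otimes\alpha+|ds|^2).$$
Then $H^\nabla_{y^2}=2(dy-y\alpha)^2+2y^2|ds|^2$, which is positive definite for $y\ne0$.

We use an elementary case of local flexibility (cf. [1]). Suppose $H^\nabla_q(x_0)=B_0>0$, and let $B_1>0$. Take a smooth cutoff $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,\tau)$, with $|r\chi'|+|r^2\chi''|\le\tau$. Put
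$$\varphi(x)=\tfrac12\chi(|x-x_0|)\,(B_1-B_0)(x-x_0,x-x_0).$$
On the support of $\varphi$, the Hessian of $q+\varphi$ is $(1-\chi)B_0+\chi B_1+O(\tau)$. Thus a $C^1$-small local change replaces the Hessian at $x_0$ by $B_1$, while preserving convexity and $dq(x_0)$.

*The functions.* Choose a strictly decreasing sequence $y_k>0$ with $y_k+\omega(2y_k)\le k^{-2}$. Choose disjoint compact intervals $I_k\subset(0,\infty)$ containing $y_k^2$ in their interiors. Let $S_k=\{|s|=1/k\}$. Let $\Sigma_k$ be a finite $y_k$-dense subset of the closed unit disc, such that $\Sigma_k\cap S_k$ is $y_k$-dense in $S_k$.

The preceding construction gives $\varphi_k$, compactly supported in $\{y^2\in\operatorname{int}I_k\}$, for which $q_k=y^2+\varphi_k$ is convex for $\nabla$, has $\partial_yq_k\ne0$ when $y\ne0$, and satisfies
$$dq_k=\pm2y_k\,dy,\qquad H^\nabla_{q_k}=2y_k^2I\qquad\text{at }(s,\pm y_k),\ s\in\Sigma_k.\tag{5.1}$$

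Let $\sigma_k$ be a smooth nondecreasing function which rises from $0$ to $1$ between $I_{k+1}$ and $I_k$. For numbers $b_k>0$, put $\Theta(0)=0$ and $\Theta'=\sum b_k\sigma_k$. Then $\Theta$ is convex and increasing on $[0,\infty)$, and $\Theta'=c_k:=\sum_{j\ge k}b_j$ on $I_k$. If $b_k\to0$ fast enough, then $\Theta$ and
$$f_0=\Theta(y^2)+\sum_kc_k\varphi_k$$
are smooth. On $\{y^2\in I_k\}$ we have $f_0=c_kq_k+\text{const}$. Hence $f_0$ is convex for $\nabla$, and its critical set is $\{y=0\}$.

In the same way, construct a smooth convex function $\Theta_1$, with $\Theta_1'>0$ on $(0,\infty)$, whose derivative near $k^{-2}$ is a constant not exceeding $c_ky_k^2$. Put $f_1=f_0+\Theta_1(|s|^2)$. This function is convex for $\nabla$, has compact sublevel sets, and has $0$ as its only critical point.

*The obstruction.* Let $g$ be a $C^1$ metric near $0$, and put $W=\nabla^gdy-\nabla dy$. For $v$ tangent to the plane $y=0$, we have $\nabla^g_vdy=-\alpha(v)\,dy+W(v,\cdot)$. Therefore
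$$v(\log|dy|_g)=-\alpha(v)+O(|W|\,|v|).$$
Integrate around $S_k\times\{0\}$, where $\oint\alpha=\pi k^{-2}$. We find $c>0$ such that, for large $k$,
$$\max_{S_k\times\{0\}}|W|\ge c/k.\tag{5.2}$$

If $f_0$ is convex for $g$, then (5.1) gives $\pm W(s,\pm y_k)\ge-y_kI$ for $s\in\Sigma_k$ near $0$ and large $k$. By continuity, $W=0$ on the plane $y=0$ near $0$. This contradicts (5.2).

If $f_1$ is convex for $g$, the term $\Theta_1(|s|^2)$ contributes $O(c_ky_k^2)$ to its Hessian over $S_k$. So $\pm W(s,\pm y_k)\ge-Cy_kI$ for $s\in\Sigma_k\cap S_k$. If the derivatives of $g$ have modulus $O(\omega)$, these two opposite inequalities give
$$\max_{S_k\times\{0\}}|W|\le C'\big(y_k+\omega(2y_k)\big)\le C'k^{-2}.$$
This again contradicts (5.2). □

**Remark 5.2.** Three is the least dimension in which (i) can occur. For a generalized convex function on a surface, $\partial Z$ is locally a point or a Lipschitz arc. It has no local holonomy, so $f$ is locally convex for a $C^1$ metric.

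A global obstruction remains. Carry out the construction of $f_0$ on $(\mathbb R/\mathbb Z)\times\mathbb R$, with $\alpha=ds$. A convexifying $C^1$ metric would give $d\log|dy|_g=-ds$ on the circle $y=0$, which is impossible. Thus local $C^1$ Riemannian convexity need not be global, in agreement with [9, Remarks 2.1(iv)].

## 6 Conclusions

For generalized convex germs, and for generalized convex functions with compact sublevel sets on connected manifolds, holonomy along the boundary of the critical set is the only obstruction to $C^1$ Riemannian convexity. At an isolated critical point, continuous connections and $C^1$ metrics convexify the same smooth functions. The test in Corollary 4.6 involves finitely many unknown constants and requires no classification of singularities. The quantity which decides it is the least eigenvalue of the Hessian divided by the length of the gradient.

We have not characterized convexity for smooth metrics, which is strictly stronger by Theorem 5.1. For functions without compact sublevel sets, our metrics are constructed only on relatively compact open sets. Finally, Lemma 2.3 uses the smoothness of the connection, and we do not know whether the tameness assumption can be removed from Corollary 4.5.

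## References

[1] C. Bär, B. Hanke, *Local flexibility for open partial differential relations*, Comm. Pure Appl. Math. **75** (2022), 1377-1415.

[2] N. Boumal, C. Criscitiello, Q. Rebjock, *Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972.

[3] A. Daniilidis, R. Deville, E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, arXiv:1802.09637.

[4] G. David, S. Semmes, *Singular Integrals and Rectifiable Sets in* $\mathbb R^n$, Astérisque **193**, 1991.

[5] M. Degiovanni, A. Marino, M. Tosques, *Evolution equations with lack of convexity*, Nonlinear Anal. **9** (1985), 1401-1443.

[6] A. Lytchak, *A note on subsets of positive reach*, arXiv:2302.05157.

[7] P. Manselli, C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211-227.

[8] C. L. Pripoae, G. T. Pripoae, *Invexity vs. generalized convexity*, BSG Proc. **18** (2011), 86-93.

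[9] C. L. Pripoae, G. T. Pripoae, *Generalized convexity in the affine differential setting*, BSG Proc. **21** (DGDS-2013), 156-166.

[10] T. Rapcsák, *Smooth Nonlinear Optimization in* $\mathbb R^n$, Kluwer Acad. Publ., 1997.

[11] B. G. Schmidt, *Conditions on a connection to be a metric connection*, Comm. Math. Phys. **29** (1973), 55-59.

[12] E. Stepanov, Y. Teplitskaya, *Self-contracted curves have finite length*, arXiv:1707.04922.

[13] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer Acad. Publ., 1994.

[14] N. K. Vishnoi, *Geodesic convex optimization: differentiation on manifolds, geodesics, and convexity*, arXiv:1806.06373.

[15] Y. Wang, K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434.

[16] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. **36** (1934), 63-89.
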